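# Between Semi-$G$-normal and $G$-normal: Central Limit Theorems along Graphs and Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under variance uncertainty, normalized sums converge to the semi-$G$-normal distribution when no volatility can react to the noise. They converge to the $G$-normal distribution when each volatility can react to the whole past. We study the structures in between, where each volatility may depend on the noises of its parents in a directed acyclic graph. The summands have mean zero, bounded fourth moments and a nondegenerate interval of positive variances.

For arbitrary graphs, we prove that the limit is semi-$G$-normal if and only if the edge density tends to $0$, and $G$-normal if and only if it tends to $1$. The third moment alone decides both questions. We then identify the intermediate limits for convergent sequences of partial orders satisfying a tameness condition. The condition holds for orders excluding a fixed standard example, hence for all orders of bounded dimension, and for cone orders on point sets with a limiting density. The limit is the upper envelope of white noise integrals whose integrand at each point sees only the noise below that point. For the lattices $\mathbb Z^d$, this gives infinitely many distinct normal distributions strictly between the two known ones.

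## 1 Introduction

Classical independence needs no ordering of the variables, whereas independence in the $G$-expectation framework needs a total order. Many data sets have only a partial order. This happens when observations are spread in space, produced in parallel, or reported late. This paper determines what happens to the central limit theorem in such situations.

### 1.1 Two central limit theorems under variance uncertainty

Peng (2008) proved that normalized sums of sequentially independent variables converge to the $G$-normal distribution. In classical terms, one maximizes over all volatility processes that may depend on the entire past. See Dolinsky et al. (2012), Rokhlin (2015) and Fang et al. (2019) for this viewpoint, and Gu and Zhang (2023) for $m$-dependent sequences.

Li, Kulperger and Yu (2021) studied a symmetric alternative, semi-sequential independence, in which the volatilities are independent of all the noises. They proved that the limit is then semi-$G$-normal, which is the upper envelope of ordinary normal laws. This limit has no skewness, while the $G$-normal has a positive upper third moment.

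They also observed, for three variables, that there are intermediate independence structures. These correspond to state-space volatility models in which only some feedback edges are present.

### 1.2 Questions on the intermediate structures

That observation leads to three questions about large graphs.

- **Q1.** How much feedback is needed to create skewness and leave the semi-$G$-normal?
- **Q2.** How much feedback is needed to reach the $G$-normal?
- **Q3.** Which distributions appear in between?

The usual proofs of Peng's theorem compare the sum with a solution of the $G$-heat equation. This comparison is a form of dynamic programming, and it relies on each volatility knowing what the earlier ones knew. On a general graph the information sets are not nested, and the upper expectation is the value of a team decision problem (Ho and Chu, 1972).

Related questions have been studied in noncommutative probability, by Wysoczański (2010) for cones and by Cébron et al. (2024) for convergent graphs. Ji and Peng (2020) constructed spatial white noises under sublinear expectation, with $G$-normal marginals. We know of no earlier answer to Q1–Q3.

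### 1.3 Main tools and results

Theorems 3.2 and 3.3 answer Q1 and Q2 by necessary and sufficient conditions, for every directed acyclic graph with noise feedback. Theorem 3.7 answers Q3 for tame partial orders. All three use the moment assumption (A) of Section 3.1.

The main step in Theorem 3.7 is a reduction of an arbitrary strategy to a Gaussian problem of bounded size. We show that the average variance on a suitable group of vertices is almost determined by the noise that the whole group can see. We then regenerate the noise from boundedly many Gaussian variables without changing who sees what.

Section 2 gives the basic settings. Section 3 states the results, and Section 4 applies them. Section 5 concludes and describes what remains open. The longer proofs are collected in Section 6.

## 2 Basic settings

### 2.1 Distributions and convergence

Fix $0<\underline\sigma<\overline\sigma$, and write $a=\underline\sigma^2$ and $b=\overline\sigma^2$. Let $N$ be a standard normal variable. A semi-$G$-normal variable $W$ and a $G$-normal variable $W^G$ have sublinear expectations
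$$
\mathcal E[\varphi(W)]=\max_{\underline\sigma\le\sigma\le\overline\sigma}E\varphi(\sigma N),
\qquad
\mathcal E[\varphi(W^G)]=\sup_\sigma E\varphi\Big(\int_0^1\sigma_s\,dB_s\Big). \tag{2.1}
$$
The second supremum is over $[\underline\sigma,\overline\sigma]$-valued processes adapted to the Brownian motion $B$ (Denis et al., 2011).

For polynomial $\varphi$, the function $u(\tau,x)=\mathcal E[\varphi(x+\sqrt\tau W^G)]$ solves
$$
u_\tau=G(u_{xx}),\qquad G(z)=\tfrac12(bz^+-az^-).
$$
Since $a>0$, it is a classical solution for $\tau>0$ (Peng, 2019, Chapter 2 and Appendix C).

Convergence in distribution means convergence of the sublinear expectations of all bounded Lipschitz functions.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Chapter 3). If the total conditional covariance of a martingale difference array tends to a constant matrix, and the sum of its fourth moments tends to zero, then the row sums converge to the corresponding centered normal law.

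### 2.2 Integrals along a relation

Let $(\mathsf X,\mu)$ be an atomless standard probability space, and let $B$ be Gaussian white noise with intensity $\mu$. Write $\mathcal B(F)$ for the $\sigma$-field generated by $B$ on $F\subset\mathsf X$.

Let $\prec$ be a measurable relation such that $\{x\prec y\text{ and }y\prec x\}$ is $\mu^{\otimes2}$-null. Put $F_y=\{x:x\prec y\}$. A square-integrable random field $\sigma$ is **$\prec$-adapted** if $\sigma(y)$ is $\mathcal B(F_y)$-measurable for almost every $y$.

We write $I(\sigma)=\int\sigma\,dB$ for the Skorokhod integral (Nualart, 2006, Section 1.3). It extends the Itô integral, and $I(H\mathbf 1_F)=HB(F)$ whenever $H\in L^2(\mathcal B(F^c))$.

**Lemma 2.1.** *If $\sigma$ is $\prec$-adapted, then $I(\sigma)$ exists and $E I(\sigma)^2=E\int\sigma^2d\mu$.*

*Proof.* Expand $\sigma(y)=\sum_kJ_k(g_k(\cdot,y))$ in multiple Wiener integrals. The kernel $g_k(x_1,\dots,x_k,y)$ vanishes unless every $x_i\prec y$. Hence the $k+1$ terms in its symmetrization $\tilde g_k$ have almost disjoint supports, and $(k+1)!\|\tilde g_k\|^2=k!\|g_k\|^2$. The claim follows from $I(\sigma)=\sum_kJ_{k+1}(\tilde g_k)$. ∎

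## 3 Main results: central limit theorems along a graph

### 3.1 Setup of a volatility model on a graph

Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be classically i.i.d. real variables. Let $f(\theta,\epsilon)$ be jointly measurable, with $\theta$ in a measurable parameter space. We assume the following throughout.

**(A)** For every $\theta$,
$$
Ef(\theta,\epsilon)=0,\qquad Ef(\theta,\epsilon)^2\in[a,b],\qquad Ef(\theta,\epsilon)^4\le\kappa<\infty .
$$
There is also a measurable map $\sigma\mapsto\theta(\sigma)$ on $[\underline\sigma,\overline\sigma]$ with $Ef(\theta(\sigma),\epsilon)^2=\sigma^2$.

The basic example is $f(\sigma,\epsilon)=\sigma\epsilon$ with standard normal $\epsilon$, which gives semi-$G$-normal marginals. Constants $c_0,C>0$ depend only on $a,b,\kappa$, and $C$ may change from line to line.

Let $\Gamma$ be a directed acyclic graph on $[n]=\{1,\dots,n\}$, labelled so that edges point from smaller to larger vertices. Let $A_t$ be the set of parents of $t$, and let $d_t=|A_t|$. For $A\subset[n]$, write $\epsilon_A=(\epsilon_s)_{s\in A}$.

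**Definition 3.1 (Independence along a graph).** A *strategy* chooses each $\theta_t$ as a measurable function of $\epsilon_{A_t}$. Put
$$
X_t=f(\theta_t,\epsilon_t),\qquad \sigma_t^2=E[X_t^2\mid\epsilon_{[t-1]}],\qquad S_t=\frac1{\sqrt n}\sum_{s\le t}X_s .
$$
The sublinear expectation $\mathcal E_\Gamma[\varphi(X_1,\dots,X_n)]$ is the supremum of $E\varphi(X_1,\dots,X_n)$ over all strategies.

*Remark.* Strategies may also use common randomness independent of the noise. Conditioning on it shows that the supremum is unchanged.

*Remark.* In the basic example, the empty and complete graphs give semi-sequential and sequential independence, by the representation theorem of Li et al. (2021). If $\Gamma$ is transitive, that is, a strict partial order, then in this example observing $\epsilon_{A_t}$ is equivalent to observing $X_{A_t}$.

*Remark.* Every strategy satisfies $ES_t^4\le C$. Convergence in distribution therefore implies convergence of the upper third moments.

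We measure the amount of feedback by
$$
\rho(\Gamma)=\binom n2^{-1}\sum_td_t,
\qquad
\Delta(\Gamma)=\frac1n\sum_t\sqrt{\frac{d_t}{n}} .
$$
For graphs $\Gamma_n$ on $n\to\infty$ vertices, $\rho(\Gamma_n)\to0$ is equivalent to $\Delta(\Gamma_n)\to0$. Here and below, $n$ may run through any infinite set of integers.

### 3.2 When the limit is semi-$G$-normal

**Theorem 3.2.** *For every directed acyclic graph $\Gamma$ on $[n]$,*
$$
c_0\Delta(\Gamma)-Cn^{-1/2}\le\mathcal E_\Gamma[S_n^3]\le C\Delta(\Gamma)+Cn^{-1/2}. \tag{3.1}
$$
*If $\varphi(x)=\int e^{i\lambda x}\nu(d\lambda)$ is real, with $\nu$ a finite complex measure, then*
$$
\big|\mathcal E_\Gamma[\varphi(S_n)]-\mathcal E[\varphi(W)]\big|
\le C\big(\Delta(\Gamma)+n^{-1/2}\big)\int(|\lambda|^3+\lambda^4)\,|\nu|(d\lambda). \tag{3.2}
$$
*Consequently, for any sequence $\Gamma_n$, the following are equivalent:*

1. *$S_n$ converges in distribution to the semi-$G$-normal $W$;*
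2. *$\mathcal E_{\Gamma_n}[S_n^3]\to0$;*
3. *$\rho(\Gamma_n)\to0$.*

### 3.3 When the limit is $G$-normal

**Theorem 3.3.** *For any sequence of directed acyclic graphs $\Gamma_n$, the following are equivalent:*

1. *$S_n$ converges in distribution to the $G$-normal $W^G$;*
2. *$\mathcal E_{\Gamma_n}[S_n^3]\to\mathcal E[(W^G)^3]$;*
3. *$\rho(\Gamma_n)\to1$.*

*Remark.* Neither theorem restricts the placement of the edges. In particular, removing a fixed positive fraction of the edges from the complete graph always destroys the $G$-normal limit.

### 3.4 The normal distribution of a partial order

**Definition 3.4.** For $(\mathsf X,\mu,\prec)$ as in Section 2.2, a **$\prec$-normal** variable $W^\prec$ has the distribution
$$
\mathcal E[\varphi(W^\prec)]
=\sup\Big\{E\varphi\Big(\int_{\mathsf X}\sigma\,dB\Big):\ \sigma\text{ is }\prec\text{-adapted},\ \underline\sigma\le\sigma\le\overline\sigma\Big\}.
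$$

The empty relation gives $W$. The usual order on $[0,1]$ gives $W^G$.

Now let $\Gamma_n=([n],\prec_n)$ be strict partial orders. We use an $L^1$ version of the poset limits of Janson (2011).

**Definition 3.5.** The orders $\Gamma_n$ **converge** to $(\mathsf X,\mu,\prec)$ if there are measurable maps $t_n:\mathsf X\to[n]$, with fibres of measure $1/n$, such that:

- every measurable subset of $\mathsf X$ is a limit in measure of unions of fibres;
- $\mathbf 1\{t_n(x)\prec_nt_n(y)\}\to\mathbf 1\{x\prec y\}$ in $L^1(\mu^{\otimes2})$.

For $U\subset[n]$, let $\operatorname{Up}(U)=\{t:U\subset A_t\}$ be the set of vertices that see all of $U$.

**Definition 3.6.** The sequence $\Gamma_n$ is **tame** if for every $\eta>0$ there is $m$ with the following property. For all large $n$, the set $[n]$ has a partition into at most $m$ cells such that, for every $U$, at most $\eta n$ vertices of $\operatorname{Up}(U)$ lie in cells not contained in $\operatorname{Up}(U)$.

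The bound $\eta n$ remains valid when the partition is refined.

**Theorem 3.7 (Central limit theorem along a partial order).** *Suppose that the partial orders $\Gamma_n$ are tame and converge to $(\mathsf X,\mu,\prec)$. Then, for every bounded Lipschitz $\varphi$,*
$$
\lim_{n\to\infty}\mathcal E_{\Gamma_n}\Big[\varphi\Big(\frac1{\sqrt n}\sum_{t=1}^nX_t\Big)\Big]=\mathcal E[\varphi(W^\prec)].
$$
*In particular, the limit depends on the marginal distribution only through $[a,b]$.*

The next proposition describes the scope of the theorem. The *standard example* of order $L$ has elements $s_1,\dots,s_L,r_1,\dots,r_L$, and its only relations are $s_i\prec r_j$ for $i\ne j$.

**Proposition 3.8.**

1. *Every tame sequence has a convergent subsequence.*
2. *If, for some fixed $L\ge2$, no $\Gamma_n$ contains the standard example of order $L$ as an induced suborder, then the sequence is tame.*
3. *Let $\mathcal C\subset\mathbb R^d$ be a nonempty open convex cone not containing $0$, and let $x\prec y$ mean $y-x\in\mathcal C$. Suppose that the empirical measures of $n$-point subsets of $\mathbb R^d$ converge weakly to an absolutely continuous probability $\mu$. Then the induced orders are tame and converge to $(\mathbb R^d,\mu,\prec)$.*

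*Remark.* An order has dimension at most $d$ if it is the intersection of $d$ total orders. The standard example of order $L$ has dimension $L$ (Trotter, 1992), so part 2 covers all orders of bounded dimension. These include all finite subsets of $\mathbb Z^d$, for fixed $d$, and all series-parallel orders. With $L=2$, it covers all interval orders. By part 1, Theorem 3.7 identifies every limit distribution arising in these classes.

## 4 Applications

### 4.1 How much feedback a $G$-normal limit needs

Suppose that each volatility may use the last $L_n\le n$ noises. The limit is semi-$G$-normal exactly when $L_n/n\to0$, and $G$-normal exactly when $L_n/n\to1$.

Suppose instead that each possible edge is present independently with a fixed probability $p\in(0,1)$. Then, almost surely, neither distribution is a limit along any subsequence.

For any graphs with $\rho(\Gamma_n)\to0$, approximating an indicator by Lipschitz functions gives
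$$
\sup_{\text{strategies}}P(S_n>x)\to P(\overline\sigma N>x),\qquad x\ge0 .
$$
Thus the ordinary normal critical value at the largest variance remains asymptotically valid under any $o(n^2)$ feedback edges.

### 4.2 Random fields on a lattice

Order $\{1,\dots,k\}^d$ coordinatewise. Let $W^{(d)}$ be the $\prec$-normal variable of the coordinatewise order on $[0,1]^d$. Its definition uses integrals against the Brownian sheet, as in Cairoli and Walsh (1975), with $\sigma(y)$ determined by the sheet on $[0,y]$.

**Corollary 4.1.** *As $k\to\infty$, the normalized lattice sum converges in distribution to $W^{(d)}$, and*
$$
c_0(2/3)^d\le\mathcal E[(W^{(d)})^3]\le C(2/3)^d .
$$
*For $d\ge2$, we have $0<\mathcal E[(W^{(d)})^3]<\mathcal E[(W^G)^3]$. Infinitely many of these distributions are distinct.*

*Proof.* The orders have dimension at most $d$, and they converge to $[0,1]^d$ with cubes as fibres. Moreover,
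$$
\Delta\to\int_{[0,1]^d}\sqrt{y_1\cdots y_d}\,dy=(2/3)^d,\qquad\rho\to2^{1-d}.
$$
Apply Theorems 3.7, 3.2 and 3.3, noting that adding edges can only increase $\mathcal E_\Gamma$. ∎

By Proposition 3.8(3), Theorem 3.7 also covers i.i.d. observations with a density in space-time, when information travels at a finite speed.

## 5 Conclusions and extensions

Under (A), the results can be summarized as follows.

| Limiting edge density | Upper third moment in the limit | Limit distribution |
|---|---|---|
| $0$ | $0$ | Semi-$G$-normal, for all graphs |
| In $(0,1)$ | Bounded away from $0$ and from the $G$-normal value | $\prec$-normal, for tame convergent partial orders |
| $1$ | The $G$-normal value | $G$-normal, for all graphs |

Two questions remain open here. First, at intermediate densities we have not identified the limit for graphs that are not transitive or not tame. Dense random graphs are an example.

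Second, on a graph that is not transitive, feedback from the observations $X_s$ differs from feedback from the noises $\epsilon_s$, because an observation can relay information about its own parents. For such graphs our theorems concern only noise feedback.

## 6 Proofs

### 6.1 Proofs in Section 3.2

**Lemma 6.1.** *Let $D_t$ be square-integrable martingale differences for the filtration $\sigma(\epsilon_{[t]})$, and let $A,J\subset[n]$. Then $E[D_t\mid\epsilon_A]=0$ for $t\notin A$, and*
$$
\Big\|E\Big[\sum_{t\in J}D_t\Bigm|\epsilon_A\Big]\Big\|_2^2\le\sum_{t\in A\cap J}\|D_t\|_2^2 .
$$

*Proof.* The variable $E[D_t\mid\epsilon_A]$ depends only on $\epsilon_{A\cap[t]}$, and its integral over $\epsilon_t$ is zero. So it vanishes when $t\notin A$, and the remaining terms are orthogonal. ∎

**Proof of Theorem 3.2.**

*The third moment.* Expanding the cube one step at a time gives
$$
ES_n^3=\frac3n\sum_tE[\sigma_t^2S_{t-1}]+O(n^{-1/2}). \tag{6.1}
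$$
Since $\sigma_t$ depends only on $\epsilon_{A_t}$, Lemma 6.1 gives $|E[\sigma_t^2S_{t-1}]|\le b\overline\sigma\sqrt{d_t/n}$. This proves the upper bound in (3.1).

For the lower bound, choose $P\subset[n]$ and use $\theta(\overline\sigma)$ on $P$. For $t\notin P$, let $Y_t=\sum_{s\in A_t\cap P}X_s$. Use $\theta(\overline\sigma)$ if $Y_t>0$, and $\theta(\underline\sigma)$ otherwise.

Vertices in $P$ contribute zero to the sum in (6.1). For $t\notin P$, Lemma 6.1 gives
$$
E[\sigma_t^2S_{t-1}]=\frac{b-a}{\sqrt n}EY_t^+\ge\frac1C\sqrt{\frac{|A_t\cap P|}{n}},
$$
where we used $2EY_t^+=E|Y_t|\ge(EY_t^2)^{3/2}(EY_t^4)^{-1/2}$. If $P$ is a uniformly random subset, then
$$
E\big[\mathbf 1\{t\notin P\}\sqrt{|A_t\cap P|}\big]\ge\tfrac14\sqrt{d_t}.
$$
Some choice of $P$ therefore gives the lower bound.

*Characteristic functions.* Fix a strategy, and put $R_t=n^{-1}\sum_{r>t}\sigma_r^2$. Define the martingale differences
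$$
D_t=e^{i\lambda S_{t-1}}\Big(e^{i\lambda X_t/\sqrt n}-E\big[e^{i\lambda X_t/\sqrt n}\mid\epsilon_{[t-1]}\big]\Big),
\qquad \|D_t\|_2\le\frac{|\lambda|\overline\sigma}{\sqrt n}.
$$
Telescoping $\exp(i\lambda S_t-\lambda^2R_t/2)$ and using Taylor's formula gives
$$
Ee^{i\lambda S_n}-Ee^{-\lambda^2R_0/2}
=\sum_tE\big[D_te^{-\lambda^2R_t/2}\big]+O\big((|\lambda|^3+\lambda^4)n^{-1/2}\big). \tag{6.2}
$$

Let $\Pi$ be an independent Poisson process on $[n]$, with uniform intensity of total mass $\Lambda=\lambda^2b/2$. Counting points with multiplicity,
$$
e^{-\lambda^2R_t/2}=E_\Pi\prod_{r\in\Pi,\ r>t}(1-\sigma_r^2/b).
$$
Condition on $\Pi$, and suppose that it has $k$ points. The product lies in $[0,1]$ and depends only on $\epsilon_A$, where $A=\bigcup_{r\in\Pi}A_r$. As a function of $t$, it is constant on each of at most $k+1$ intervals $J$. By Lemma 6.1, the corresponding sum over $t$ has modulus at most
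$$
|\lambda|\overline\sigma\sum_J\sqrt{\frac{|A\cap J|}{n}}
\le|\lambda|\overline\sigma\sqrt{k+1}\sum_{r\in\Pi}\sqrt{\frac{d_r}{n}} .
$$
The expectation of the right side is at most $|\lambda|\overline\sigma\Lambda\sqrt{\Lambda+2}\,\Delta(\Gamma)$.

Integrating (6.2) against $\nu$ now bounds $|E\varphi(S_n)-E\varphi(\sqrt{R_0}N)|$ by the right side of (3.2), where $N$ is independent of $R_0$. We always have $R_0\in[a,b]$, and constant strategies attain each constant value in this interval. This proves (3.2).

Finally, (3) implies (1) by (3.2), since $ES_n^2\le b$ allows approximation by smooth compactly supported test functions. The fourth moment bound shows that (1) implies (2), and (3.1) shows that (2) implies (3). ∎

### 6.2 Proofs in Section 3.3

**Proof of Theorem 3.3.** The fourth moment bound again shows that (1) implies (2).

*(3) implies (1).* The expectation $\mathcal E_{\Gamma_n}$ is dominated by that of the complete graph. The latter has the $G$-normal limit, by Peng's theorem or by Theorem 3.7. It remains to prove the lower bound.

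In (2.1), it suffices to consider controls that are constant on $m$ equal time intervals, with value $g_j(\xi_1,\dots,\xi_{j-1})$ on the $j$th interval. Here the $\xi_i$ are the Brownian increments. We may take each $g_j$ finite-valued and locally constant almost everywhere. Indeed, first approximate by continuous functions, and then round at thresholds whose level sets are null.

Split $[n]$ into consecutive blocks $T_1,\dots,T_m$ of almost equal size, and put
$$
Y_j(\sigma)=\frac1{\sigma\sqrt n}\sum_{s\in T_j}f(\theta(\sigma),\epsilon_s).
$$
Define recursively $\sigma_j^*=g_j(\xi_1^n,\dots,\xi_{j-1}^n)$ and $\xi_j^n=Y_j(\sigma_j^*)$. By the martingale central limit theorem, $\xi^n$ converges in law to $\xi$. Hence $S^*=\sum_j\sigma_j^*\xi_j^n$ converges in law to the chosen integral.

On $\Gamma_n$, a vertex $t\in T_j$ runs the same recursion with all sums restricted to $A_t$. It obtains a value $\sigma_t$ and uses $\theta(\sigma_t)$. For $i<j$ and each of the finitely many values of $\sigma$, the restriction changes $Y_i(\sigma)$ by a variable of second moment at most $(t-1-d_t)/n$. The average of these bounds tends to zero.

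Since the $g_i$ are locally constant at almost every $\xi$, induction over the blocks gives
$$
\frac1n\sum_j\sum_{t\in T_j}P(\sigma_t\ne\sigma_j^*)\to0 .
$$
By orthogonality of martingale differences, $E(S_n-S^*)^2\to0$. This proves (1).

*(2) implies (3).* We show that missing edges cause a definite loss in the third moment.

**Step 1: the solution with initial value $x^3$.** Write $u(\tau,x)=\tau^{3/2}g(x/\sqrt\tau)$. This solution was computed by Hu (2012), but we need only a few of its properties. By (2.1) and Itô's formula, $g(x)=x^3+w(x)$, where
$$
w(x)=3\sup_\sigma E\int_0^1\sigma_s^2\Big(x+\int_0^s\sigma\,dB\Big)ds .
$$
Thus $w$ is convex, $3a\le w'\le3b$, and $w(x)=3ax+O(1)$ as $x\to-\infty$. The $G$-heat equation becomes
$$
2G(g'')=3w-xw'. \tag{6.3}
$$

Convexity gives $g''(x)\ge6x$. It also gives $w'(x)\to3a$ as $x\to-\infty$, so $g''(x)\to-\infty$ there by (6.3). Choose $R>0$ such that $g''\ge1$ on $[R,\infty)$ and $g''\le-1$ on $(-\infty,-R]$.

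Since $G$ is bi-Lipschitz, (6.3) gives $|g''(x)|\le C(1+|x|)$. Differentiating its right side then shows that $g''$ has local Lipschitz constant at most $C(1+x^2)$.

Fix $\delta\in(0,1)$. For $\tau\in[\delta,2]$, these two bounds control the second-order Taylor remainder of $u(\tau,x+h)$ by $C_\delta(1+x^2)|h|^3$. They also show that $u_\tau$ is Lipschitz in $\tau$, with constant $C_\delta(1+|x|^3)$. Moreover, $|u(\delta,x)-x^3|\le C\delta(1+|x|)$.

Telescope $u(\tau_t,S_t)$, where $\tau_t=1+\delta-t/n$. Uniformly over strategies,
$$
ES_n^3\le u(1+\delta,0)+C\delta-\frac1n\sum_tE\ell_t+O_\delta(n^{-1/2}), \tag{6.4}
$$
where $\ell_t=G(u_{xx})-\frac12\sigma_t^2u_{xx}\ge0$ is evaluated at $(\tau_t,S_{t-1})$. By the choice of $R$,
$$
\ell_t\ge\tfrac12\sqrt{\tau_t}\Big[(b-\sigma_t^2)\mathbf 1\{S_{t-1}\ge2R\}+(\sigma_t^2-a)\mathbf 1\{S_{t-1}\le-2R\}\Big]. \tag{6.5}
$$

**Step 2: tilting the unseen noise.** Suppose that (3) fails. Along a subsequence, there is $\gamma>0$ such that at least $\gamma n$ vertices $t\le(1-\gamma)n$ each have at least $\gamma n$ earlier non-parents. Fix such a vertex, and put $D=[t-1]\setminus A_t$.

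One of $b-\sigma_t^2$ and $\sigma_t^2-a$ has mean at least $(b-a)/2$. Suppose that it is $H=b-\sigma_t^2$. The other case follows by reversing the sign of the tilt below.

Truncate $X_s$ at $\pm K$, subtract the conditional mean, and call the result $\psi_s$. With $K^2=2\kappa/a$, we have $|\psi_s|\le2K$ and $E[X_s\psi_s\mid\epsilon_{[s-1]}]\ge a/2$. For fixed $h>0$ and $n\ge4K^2h^2$, define a probability $\tilde P$ by the density
$$
L=\prod_{s\in D}(1+h\psi_s/\sqrt n),\qquad EL^2\le e^{4K^2h^2}.
$$

Under $\tilde P$, each noise outside $D$ keeps its original conditional law given the past. Hence $\epsilon_{A_t}$, and therefore $H$, keeps its law. On the other hand, $S_{t-1}$ is now the sum of a drift of at least $h\gamma a/2$ and a martingale of variance at most $2b$.

Choose $h$, independently of $n$, $t$ and the strategy, so that $\tilde P(S_{t-1}<2R)\le1/4$. By Cauchy–Schwarz,
$$
\frac{(b-a)^2}{16}\le\big(\tilde E[H;S_{t-1}\ge2R]\big)^2\le(b-a)e^{4K^2h^2}E[H;S_{t-1}\ge2R].
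$$
By (6.5), $n^{-1}\sum_tE\ell_t$ has a positive lower bound along the subsequence. This bound does not depend on $\delta$ or on the strategy. Letting $n\to\infty$ and then $\delta\to0$ in (6.4) contradicts (2). ∎

### 6.3 Proofs in Section 3.4

We assume that $\varphi$ is $1$-Lipschitz, and we identify subsets of $[n]$ with their preimages under $t_n$. Write $\mathcal W_2$ for the quadratic Wasserstein distance. On the line, it is attained by the quantile coupling.

**Lemma 6.2.** *There are numbers $\delta_n\to0$, depending only on $b$ and $\kappa$, with the following property. Let $Y$ be $n^{-1/2}$ times a sum of at most $n$ martingale differences, whose conditional second and fourth moments are at most $b$ and $\kappa$. Let $T$ be the total conditional variance of $Y$. For every $v\in[0,b]$,*
$$
\mathcal W_2^2\big(\operatorname{law}Y,\ N(0,v)\big)\le2E|T-v|+\delta_n .
$$

*Proof.* Keep the terms of $Y$ as long as their accumulated conditional variance is at most $v$. This is a predictable rule. Then append $n$ conditionally Gaussian terms of equal variance, bringing the total to exactly $v$. The resulting sum $Y'$ satisfies
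$$
E(Y-Y')^2\le E|T-v|+2b/n .
$$
Along any sequence of such arrays with $n\to\infty$ and $v$ convergent, the martingale central limit theorem applies to $Y'$, and the second moments converge. So $\mathcal W_2(\operatorname{law}Y',N(0,v))\to0$ uniformly. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.7: the upper bound.** Pass to a subsequence, and choose strategies such that $E\varphi(S_n)$ tends to $\limsup\mathcal E_{\Gamma_n}[\varphi(S_n)]$. Fix $\eta\in(0,1)$. For a nonempty set $c\subset[n]$, put
$$
w_c=\frac{|c|}{n},\qquad q_c=\frac1{|c|}\sum_{t\in c}\sigma_t^2 .
$$

**Step 1: a partition on which the variance stabilizes.** We use an energy argument of the kind found in regularity lemmas (Frieze and Kannan, 1999). The energy of a deterministic partition is $\sum_cw_cEq_c^2\le b^2$.

Take the supremum of the upper limit of this energy over all sequences of partitions with a bounded number of cells. Choose a sequence $\pi_n$, with at most $m_0$ cells, whose energy converges along a subsequence to within $\eta$ of this supremum. We stay on that subsequence.

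For a set $c$ inside a cell of $\pi_n$, let $\bar c$ denote that cell. By Pythagoras' identity, every sequence of refinements of $\pi_n$ with a bounded number of cells satisfies
$$
\sum_cw_c\|q_c-q_{\bar c}\|_2^2\le2\eta\qquad\text{for all large }n. \tag{6.6}
$$

**Step 2: the variance is determined by common information.** Refine $\pi_n$ by a partition from Definition 3.6 with tolerance $\eta^2/m_0$. Along a further subsequence, this refinement has a fixed number $m$ of cells. We number them, and from now on $c$ denotes one of them. Define
$$
K_c=\bigcap_{t\in c}A_t,\qquad v_c=E[q_{\bar c}\mid\epsilon_{K_c}]\in[a,b].
$$
We claim that
$$
\chi^2:=\sum_cw_c\|q_{\bar c}-v_c\|_2^2\le C\eta. \tag{6.7}
$$
Since $q_{\bar c}-v_c$ is orthogonal to $v_c$, (6.6) gives
$$
\chi^2\le\chi\sqrt{2\eta}+\frac1n\sum_c\sum_{t\in c}E[(q_{\bar c}-v_c)\sigma_t^2]. \tag{6.8}
$$

Use the orthogonal Hoeffding decomposition $q=\sum_{U\subset[n]}q^U$, for which $E[q\mid\epsilon_A]=\sum_{U\subset A}q^U$. For $t\in c$, it gives
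$$
E[q_{\bar c}-v_c\mid\epsilon_{A_t}]=\sum_{U\subset A_t,\ U\not\subset K_c}q_{\bar c}^U .
$$
The conditions on $U$ say that $t\in\operatorname{Up}(U)$ and $c\not\subset\operatorname{Up}(U)$. For each $U$, at most $\eta^2n/m_0$ vertices satisfy them. By Cauchy–Schwarz, the last term of (6.8) is therefore at most
$$
b\Big(\frac{\eta^2}{m_0}\sum_{\bar c\in\pi_n}\|q_{\bar c}\|_2^2\Big)^{1/2}\le b^2\eta .
$$
This proves (6.7).

**Step 3: regenerating the noise.** Give each vertex $s$ the label $z(s)=\{c:s\in K_c\}$. Let $D_z$ be the set of vertices with label $z$. Write $w_{z,c}=|D_z\cap c|/n$, and let $\epsilon_{>z}$ denote the noise on $\bigcup_{z'\supsetneq z}D_{z'}$. We need two facts.

- By transitivity, $s\prec_nt$ implies $z(s)\supset z(t)$. Hence $Y_z=n^{-1/2}\sum_{t\in D_z}X_t$ is a function of $(\epsilon_{D_z},\epsilon_{>z})$. Given $\epsilon_{>z}$, it is a martingale sum with total conditional variance $T_z=\sum_cw_{z,c}q_{D_z\cap c}$.
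- If $t\in D_z\cap c$ and $s\in K_c$, then $z(s)\supset z$ and $c\in z(s)\setminus z$. Hence $v_c$ is a function of $\epsilon_{>z}$ whenever $w_{z,c}>0$. So is $V_z=\sum_cw_{z,c}v_c$.

The nonempty sets $D_z\cap c$ form a refinement with at most $m2^m$ cells. Thus (6.6) and (6.7) give
$$
\sum_zE|T_z-V_z|\le C\sqrt\eta. \tag{6.9}
$$

Take independent standard normal variables $N_{z,c}$ and independent uniform variables $\omega_z$. We rebuild the noise from them, treating the nonempty classes $D_z$ in order of decreasing $|z|$. At class $z$, put
$$
\zeta_z=V_z^{-1/2}\sum_c\sqrt{w_{z,c}v_c}\,N_{z,c}.
$$
This variable is standard normal, conditionally on all earlier steps.

Set $Y_z$ equal to the quantile of its conditional law given $\epsilon_{>z}$ at level $\Phi(\zeta_z)$, where $\Phi$ is the standard normal distribution function. Then use $\omega_z$ to draw $\epsilon_{D_z}$ from its conditional law given $\epsilon_{>z}$ and this value of $Y_z$.

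Given the earlier steps, $\epsilon_{D_z}$ has its original product law. So the rebuilt noise is i.i.d., and $S_n=\sum_zY_z$ has its original law.

The errors $Y_z-\sqrt{V_z}\zeta_z$ are martingale differences in the order of construction. Lemma 6.2, applied conditionally on $\epsilon_{>z}$, and (6.9) give
$$
E\Big(S_n-\sum_{z,c}\sqrt{w_{z,c}v_c}\,N_{z,c}\Big)^2\le C\sqrt\eta+2^m\delta_n. \tag{6.10}
$$

Finally, $K_c=\bigcup_{z\ni c}D_z$, and the construction at $z$ uses only labels containing $z$. Consequently,
$$
v_c\text{ is a function of }\omega\text{ and of the variables }N_{z,c'}\text{ with }z\ni c. \tag{6.11}
$$

**Step 4: transfer to the limit order.** Along a further subsequence, the indicators of the sets $D_z\cap c$ converge weak-$*$ in $L^\infty(\mu)$. Call the limits $p_{z,c}$. They are nonnegative and sum to one.

If $c\in z$, then every vertex of $D_z$ precedes every vertex of $c$. Tensor products of the indicators also converge weak-$*$, so Definition 3.5 gives
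$$
\iint\mathbf 1\{x\not\prec y\}\,p_{z,c'}(x)\,p_{z',c}(y)\,\mu(dx)\mu(dy)=0\qquad\text{whenever }c\in z. \tag{6.12}
$$

Partition $\mathsf X$, up to a null set, into sets $H_{z,c}\subset\{p_{z,c}>0\}$ with $\mu(H_{z,c})=\int p_{z,c}\,d\mu$. To do so, divide each atom of the finite algebra generated by the sets $\{p_{z,c}>0\}$ in the appropriate proportions. This is possible because $\mu$ is atomless.

When $\mu(H_{z,c})>0$, realize $N_{z,c}$ as $B(H_{z,c})/\sqrt{\mu(H_{z,c})}$. Include the other variables $N_{z,c}$ in the auxiliary randomness $\omega$, which is independent of $B$.

Define $\sigma^n=\sqrt{v_c}$ on $\bigcup_zH_{z,c}$. By (6.11) and (6.12), this field is $\prec$-adapted for each fixed $\omega$. Since $\mu(H_{z,c})>0$ implies $c\notin z$, we also have
$$
I(\sigma^n)=\sum_{z,c}\sqrt{\mu(H_{z,c})v_c}\,N_{z,c}.
$$
Now $w_{z,c}\to\mu(H_{z,c})$. Using (6.10) and averaging over $\omega$, we obtain
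$$
\lim E\varphi(S_n)\le\mathcal E[\varphi(W^\prec)]+C\eta^{1/4}.
$$
Letting $\eta\to0$ proves the upper bound.

**Proof of Theorem 3.7: the lower bound.** Fix a $\prec$-adapted field $\sigma$ with values in $[\underline\sigma,\overline\sigma]$.

**Step 1: finitely many levels.** In a finite order, $s\prec_nt$ implies $d_s<d_t$. We may therefore label the vertices by increasing degree.

For fixed $t$ and $\delta>0$, at most $\delta n$ parents $s$ satisfy $d_s\ge d_t-\delta n$. Indeed, if $s_0$ is minimal among them, then all of them lie in $A_t\setminus A_{s_0}$, which has $d_t-d_{s_0}\le\delta n$ elements.

The normalized degrees $d_{t_n(y)}/n$ converge in measure to $\mu(F_y)$. Divide $[0,1]$ into intervals of length at most $\delta$, with interior endpoints that are not atoms of the law of $\mu(F_y)$. This defines a level $j(y)$ for each point, and a level for each vertex. The vertex levels converge to $j$ in measure, so the preceding count gives
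$$
\mu^{\otimes2}\{x\prec y,\ j(x)\ge j(y)\}\le\delta .
$$

Replace $\sigma(y)$ by its conditional expectation given $\mathcal B(F_y\cap\{j<j(y)\})$. This restricts its chaos kernels to smaller sets. By dominated convergence, the change tends to zero in $L^2$ as $\delta\to0$. By Lemma 2.1, we may therefore fix the levels and assume that $\sigma(y)$ uses only noise from lower levels.

**Step 2: a simple field.** Fix $\eta>0$. By density, there is a finite partition $(H_i)$ of $\mathsf X$, refining the levels, and a field
$$
\sigma^*(y)=g_i\big((B(H_k))_k\big),\qquad y\in H_i,
$$
with $\|\sigma-\sigma^*\|_{L^2}\le\eta$. Here $g_i$ is Lipschitz, takes values in $[\underline\sigma,\overline\sigma]$, and depends only on cells of lower level than $H_i$.

Both fields are adapted to the relation $j(x)<j(y)$. Lemma 2.1 gives
$$
\|I(\sigma)-I(\sigma^*)\|_2\le\eta,\qquad I(\sigma^*)=\sum_ig_iB(H_i).
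$$
Choose partitions $(H_i^n)$ of $[n]$ with $H_i^n\to H_i$ in measure, and with $H_i^n$ inside the corresponding level. We allow null cells, so that every level has at least one.

**Step 3: the strategy.** Put $Z_s=X_s/\sigma_s$. Let $N_s$ be independent standard normal variables, used as common randomness. Write
$$
B_n(T)=\frac1{\sqrt n}\sum_{s\in T}Z_s,\qquad B_n'(T)=\frac1{\sqrt n}\sum_{s\in T}N_s .
$$
For $t\in H_i^n$, recursively set $\theta_t=\theta(\sigma_t)$, where
$$
\sigma_t=g_i\Big(\big(B_n(H_k^n\cap A_t)+B_n'(H_k^n\setminus A_t)\big)_k\Big).
$$
This is a strategy, because transitivity allows $t$ to compute $Z_s$ for each $s\in A_t$. For comparison, put $\sigma_t^*=g_i((B_n(H_k^n))_k)$, which is also predictable.

The $Z_s$ have conditional mean zero and variance one, even given all the $N_s$. So $B_n$ and $B_n'$, evaluated on finitely many sets converging in measure, converge jointly to two independent white noises. In particular,
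$$
S^*=\frac1{\sqrt n}\sum_t\sigma_t^*Z_t\ \longrightarrow\ I(\sigma^*)\quad\text{in law}.
$$

Every subsequence has a further subsequence along which $A_{t_n(y)}\to F_y$ in measure for almost every $y$. For such $y$, the limit of $\sigma_{t_n(y)}$ is obtained from $\sigma^*(y)$ by resampling the noise outside $F_y$. Bounded convergence gives
$$
E(S_n-S^*)^2=\frac1n\sum_tE(\sigma_t-\sigma_t^*)^2
\longrightarrow2\int E\operatorname{Var}\big(\sigma^*(y)\mid\mathcal B(F_y)\big)\,\mu(dy)\le2\eta^2 .
$$
The last inequality holds because $\sigma(y)$ is $\mathcal B(F_y)$-measurable. Hence
$$
\liminf\mathcal E_{\Gamma_n}[\varphi(S_n)]\ge E\varphi(I(\sigma))-3\eta .
$$
Let $\eta\to0$ and take the supremum over $\sigma$. ∎

**Proof of Proposition 3.8.**

(1) Apply Definition 3.6 with $U=\{s\}$. It shows that $\prec_n$ differs from $\bigcup_cK_c\times c$ in at most $\eta n^2$ pairs. We can therefore choose nested partitions, indexed by $j$, such that $\prec_n$ is within $2^{-j}n^2$ pairs of a union of products of cells of the $j$th partition, for all large $n$. The number of cells depends only on $j$.

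List the vertices lexicographically by their cells, and assign them consecutive intervals of length $1/n$ in $[0,1]$. Along a diagonal subsequence, the cell lengths converge and the patterns of products are eventually constant, for every $j$. The indicators of the relations are then Cauchy in $L^1([0,1]^2)$. Their limit is the indicator of the required relation.

(2) We first show that the family $\{\operatorname{Up}(U)\}$ has VC dimension at most $L$. Suppose that it shatters a set $T$ of size $L+1$. For each $r\in T$, there is then an element $s_r$ that precedes every element of $T\setminus\{r\}$ but does not precede $r$.

Discard the least element of $T$, if there is one. For each remaining $r$, the elements $r$ and $s_r$ are distinct and incomparable. Any comparability between two remaining elements of $T$, or between two of the corresponding $s_r$, would force some $s_r\prec_nr$. These elements therefore contain a standard example of order $L$, a contradiction.

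Differences of two sets in the family also have bounded VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is a set $R$, of size bounded in terms of $L$ and $\eta$, that meets every such difference with more than $\eta n$ elements.

We now use the closure construction of Helmbold et al. (1990). The family is closed under intersections and contains $[n]$. So each $T\subset R$ lies in a smallest member $\operatorname{cl}(T)$. For $V=\operatorname{Up}(U)$, we have $\operatorname{cl}(V\cap R)\subset V$. The difference misses $R$, so it has at most $\eta n$ elements. The partition generated by the sets $\operatorname{cl}(T)$ proves tameness.

(3) Match the mass of $\mu$ to the points within the cubes of a slowly refined grid. This gives maps $t_n$ for which the point assigned to $x$ tends to $x$ in measure. The boundaries of cubes and of $\mathcal C$ are Lebesgue-null, so Definition 3.5 holds.

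For tameness, take a box of $\mu$-measure at least $1-\eta/4$, and divide it into cubes of side $\delta$. Use these cubes and the complement of the box as cells.

Each $\operatorname{Up}(U)$ consists of the points in a convex set. The cubes meeting the boundary of a convex set have total volume $O(\delta)$, uniformly over convex sets. By absolute continuity, their $\mu$-measure is at most $\eta/4$ when $\delta$ is small. There are only finitely many unions of cells, so their empirical masses converge uniformly. This verifies Definition 3.6. ∎

## References

Cairoli, R. and Walsh, J. B. (1975). Stochastic integrals in the plane. *Acta Mathematica*, 134.

Cébron, G., Oliveira Santos, P., and Youssef, P. (2024). Graphon-theoretic approach to central limit theorems for $\epsilon$-independence. arXiv:2411.13062.

Denis, L., Hu, M., and Peng, S. (2011). Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. *Potential Analysis*, 34.

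Dolinsky, Y., Nutz, M., and Soner, H. M. (2012). Weak approximation of $G$-expectations. *Stochastic Processes and their Applications*, 122.

Fang, X., Peng, S., Shao, Q.-M., and Song, Y. (2019). Limit theorems with rate of convergence under sublinear expectations. *Bernoulli*, 25.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

Gu, W.-Y. and Zhang, L.-X. (2023). Central limit theorem for $m$-dependent random variables under sub-linear expectations. arXiv:2306.04355.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Helmbold, D., Sloan, R., and Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5.

Ho, Y.-C. and Chu, K.-C. (1972). Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control*, 17.

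Hu, M. (2012). Explicit solutions of the $G$-heat equation for a class of initial conditions. *Nonlinear Analysis*, 75.

Janson, S. (2011). Poset limits and exchangeable random posets. *Combinatorica*, 31.

Ji, X. and Peng, S. (2020). Spatial and temporal white noises under sublinear $G$-expectation. *Science China Mathematics*, 63.

Li, Y., Kulperger, R., and Yu, H. (2021). Semi-$G$-normal: a hybrid between normal and $G$-normal (full version). arXiv:2104.04910.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Peng, S. (2008). A new central limit theorem under sublinear expectations. arXiv:0803.2656.

Peng, S. (2019). *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.

Rokhlin, D. B. (2015). Central limit theorem under variance uncertainty. arXiv:1506.01551.

Trotter, W. T. (1992). *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press.

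Wysoczański, J. (2010). bm-independence and bm-central limit theorems associated with symmetric cones. *Infinite Dimensional Analysis, Quantum Probability and Related Topics*, 13.
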